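# The Cost of Tuning Arbitrary Penalties by Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized least squares with $J$ penalty parameters selected on a validation set over a continuum. We assume no convexity, no entropy bound and no continuity of the fitted model in the parameters. We do require that fits are global minimizers, that the zero function is unpenalized, and that the ratios between nonzero penalty weights are bounded.

Suppose the training and validation sets share their covariates, the errors are sub-Gaussian with bounded densities, and the scale constants are polynomial in $n$. Then tuning adds $O_p(\sqrt{J\log n/n})$ to the oracle root mean squared error, and this order is sharp for $J\le n^{1-\varepsilon}$. For general covariates, the same bound holds for the fits obtained by adding a polynomially small random term to the training criterion. For shared covariates, bounded signals and i.i.d. nondegenerate sub-Gaussian errors, the added error vanishes for all classes and penalties if and only if the error distribution has no atoms.

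## Definitions

Observations follow $y=g^*(x)+\epsilon$. There is a training set $T$ and a validation set $V$, both of size $n$ unless stated otherwise. We condition on the covariates. Write $(f,g)_T$ and $\|f\|_T$ for the empirical inner product and norm on $T$, and similarly for $V$.

Let $\mathcal G$ be any function class, not necessarily containing $g^*$. Let $P_\lambda:\mathcal G\to[0,\infty]$, $\lambda\in\Lambda$, be a family of penalties. The class and the penalties may depend on the covariates but not on the responses. A *fitted model* is any global minimizer

$$\hat g_\lambda\in\arg\min_{g\in\mathcal G}\ \|y-g\|_T^2+P_\lambda(g).$$

The *regret of validation* is

$$\mathcal R=\sup\Big\{\|g-g^*\|_V-\|\tilde g-g^*\|_V:\ g,\tilde g\text{ fitted models},\ \|y-g\|_V\le\|y-\tilde g\|_V\Big\}.$$

If $\hat g_{\hat\lambda}$ minimizes the validation loss among the fitted models, then

$$\|\hat g_{\hat\lambda}-g^*\|_V\le\inf_{\lambda}\|\hat g_\lambda-g^*\|_V+\mathcal R .$$

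The same holds for any adaptive search, with the infimum taken over the values visited.

We measure a family of penalties by how many ways it can rank models. Say that $\lambda$ and $\lambda'$ *agree at level* $(\gamma,B)$ if, whenever $P_\lambda(g)\le B^2$ and $P_{\lambda'}(g')\le B^2$,

$$P_\lambda(g')\le P_\lambda(g)+\gamma\qquad\text{or}\qquad P_{\lambda'}(g)\le P_{\lambda'}(g')+\gamma. \tag{1}$$

Let $N(\gamma,B)$ be the least number of groups into which $\Lambda$ can be split so that any two members of a group agree. The letters $C,c$ in bounds denote positive universal constants.

## Assumptions

**A1.** The errors are independent and $E e^{u\epsilon_i}\le e^{u^2\sigma^2/2}$ for all real $u$. This gives $Ee^{\epsilon_i^2/4\sigma^2}\le\sqrt2$. Hence, on a set of size $n$, the empirical norm of $\epsilon$ is at most $3\sigma$ with probability at least $1-e^{-n}$.

**A2.** We have $0\in\mathcal G$ and $P_\lambda(0)=0$ for all $\lambda$.

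**A3.** There are $J\ge1$ and $\Gamma\ge1$ such that $N(\gamma,B)\le(\Gamma B^2/\gamma)^J$ for all $B\ge\sigma$ and $0<\gamma\le B^2$.

By Lemma 1 below, A3 holds in the following cases. Here $I,I_1,\dots,I_J$ are **arbitrary** maps from $\mathcal G$ to $[0,\infty)$.

- **Single penalty.** $P_\lambda=\phi_\lambda(I)$ with each $\phi_\lambda$ nondecreasing. Then $J=\Gamma=1$. This covers $\lambda^2I^v$ over all $\lambda\ge0$ and all $v>0$ at once, and also constraints $I(g)\le\lambda$.
- **Multiple penalties.** $P_\lambda=\sum_{j=1}^J\lambda_jI_j$ with $\lambda_j\ge0$, where the nonzero entries of each $\lambda$ are within a factor $R$ of one another. Then $\Gamma=6+4\log R$.
- **Shape parameters.** $\Lambda\subseteq[0,1]^J$ and $|P_\lambda(g)-P_{\lambda'}(g)|\le K\|\lambda-\lambda'\|_\infty$ for all $g$. Then $\Gamma=1+K/\sigma^2$.

**Note on earlier work.** Oracle inequalities for a finite grid are classical [1]. For a continuum, Lecué and Mitchell [2] need a complexity bound on the set of fitted models. The notes from which this paper starts assume an entropy bound on the class, together with $I^v(\hat g_\lambda)\le M\|\hat g_\lambda\|_n^2+M_0$.

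The closest result is Theorem 1 of Feng and Simon [3]. It has a remainder of the same order as ours, but it assumes that the *fitted model* is Lipschitz in $\lambda$. That typically fails for nonconvex problems, whose minimizers jump. Recent bounds for tuning across problem instances [4, 5] allow jumps, but they need piecewise polynomial criteria and grow polynomially with the number of model parameters.

Result 1 shows that the noise in the training responses already supplies the missing complexity bound.

## Result 1: Arbitrary Penalties, entropy of the fitted models

Let $y_1,\dots,y_n$ be independent responses at $x_1,\dots,x_n$, with concentration function

$$Q(h)=\max_i\sup_a Pr(a\le y_i\le a+h).$$

Let $A:\mathcal G\to[0,\infty)$ be any nonrandom map, and put

$$L(g,\lambda)=\|y-g\|_n^2+A(g)+P_\lambda(g).$$

Fix $B>0$ and $\delta,h\in(0,B]$, and set $\gamma=h\delta/(6n^2)$. If $\|y\|_n<B$, let $\mathcal S(y)$ be the set of $g$ such that, for some $\lambda$,

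$$L(g,\lambda)<\min\Big\{B^2,\ \inf_{g'}L(g',\lambda)+\gamma\Big\}.$$

Otherwise let $\mathcal S(y)$ be empty. Let $M(y)$ be the largest number of models in $\mathcal S(y)$ such that any two differ by at least $\delta$ at some $x_i$. Then

$$E\,M(y)\ \le\ 28\sqrt n\ \frac{B^2}{\gamma}\ N(\gamma,B)\ \exp\Big(6n\sqrt{Q(h)B/\delta}\Big).$$

### Proof

For fixed $\lambda$, the function $\inf_gL(g,\lambda)-\|y\|_n^2$ is concave in $y$. It is finite unless $P_\lambda\equiv\infty$, so it is continuous. Hence $\{y:g\in\mathcal S(y)\}$ is open for each $g$, and the quantities below are measurable. Every $g\in\mathcal S(y)$ has $\|g\|_n\le2B$.

**Step 1: Replace models by cells.**

Draw $\omega$ uniformly from $[0,\delta)$ and let $C_k=[\omega+k\delta,\ \omega+(k+1)\delta)$ for $k\in\mathbb Z$. The *core* of $C_k$ is the set of its points at distance more than $\rho=\delta/(4n)$ from both endpoints. Call $k\in\mathbb Z^n$ *occupied* if some $g\in\mathcal S(y)$ has $g(x_i)$ in the core of $C_{k_i}$ for every $i$.

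A given model has all $n$ values in cores with probability at least $1-2n\rho/\delta=1/2$. Two models that differ by at least $\delta$ somewhere cannot occupy the same $k$. So

$$M(y)\le2\,E_\omega\,\#\{k\text{ occupied}\}. \tag{2}$$

From now on, fix $\omega$. An occupied $k$ has $|k_i|\le|g(x_i)|/\delta+2$, so $\sum_i|k_i|\le4nB/\delta$.

**Step 2: Shift the responses.**

Write $y_i=F_i^{-1}(U_i)$, where $F_i^{-1}$ is the quantile function and $U$ is uniform on $(0,1)^n$. Fix $q>Q(h)$. For $0<u<u'<1$, the interval $[F_i^{-1}(u),F_i^{-1}(u')]$ has probability at least $u'-u$. Therefore

$$u'-u\ge q\quad\Longrightarrow\quad F_i^{-1}(u')-F_i^{-1}(u)>h. \tag{3}$$

Let $E_k\subseteq(0,1)^n$ be the set of $U$ for which $k$ is occupied. Volume is invariant under translation, so

$$E\,\#\{k\text{ occupied}\}=\sum_k\mathrm{vol}(E_k+qk)=\int_{\mathbb R^n}\#\{k:z-qk\in E_k\}\,dz. \tag{4}$$

The integrand vanishes outside

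$$Z=\Big\{z:\sum_i\mathrm{dist}(z_i,[0,1])\le4nqB/\delta\Big\}.$$

For $\beta>0$ we have $\int_{\mathbb R}e^{-\beta\,\mathrm{dist}(u,[0,1])}du=1+2/\beta\le e^{2/\beta}$. Hence

$$\mathrm{vol}(Z)\le\inf_{\beta>0}\exp\big(4\beta nqB/\delta+2n/\beta\big)\le\exp\big(6n\sqrt{qB/\delta}\big). \tag{5}$$

**Step 3: Bound the integrand.**

Fix $z$ and let $\mathcal K=\{k:z-qk\in E_k\}$, which is finite. We may suppose it is nonempty. Each $k\in\mathcal K$ has a response vector $y^k$, given by $y_i^k=F_i^{-1}(z_i-qk_i)$. Choose a model $g^k\in\mathcal S(y^k)$ that occupies $k$, and a parameter $\lambda^k$ that places it in $\mathcal S(y^k)$.

The number $y_i^k$ depends on $k$ only through $k_i$. By (3), it drops by more than $h$ whenever $k_i$ increases. So there is a nonincreasing step function $\psi_i$ on $\mathbb R$ that equals $y_i^k$ on $C_{k_i}$ for every $k\in\mathcal K$ and takes no other values. In particular $|\psi_i|\le\sqrt nB$. Define

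$$\Phi(g)=A(g)+\|g\|_n^2-\frac2n\sum_{i=1}^n\int_0^{g(x_i)}\psi_i(u)\,du,\qquad \ell_k(g)=A(g)+\|y^k-g\|_n^2 .$$

Take distinct $k,k'\in\mathcal K$, and write $g=g^k$ and $g'=g^{k'}$. Expanding the squares gives

$$\Phi(g')-\Phi(g)=\ell_k(g')-\ell_k(g)+\frac2n\sum_{i=1}^n\int_{g(x_i)}^{g'(x_i)}\big(y_i^k-\psi_i(u)\big)\,du .$$

Each of these oriented integrals is nonnegative, because $\psi_i$ is nonincreasing and $\psi_i(g(x_i))=y_i^k$. For an index with $k_i\ne k_i'$, the range of integration contains a piece of $C_{k_i'}$ of length $\rho$. On that piece $|y_i^k-\psi_i|>h$. Since $2h\rho/n=3\gamma$,

$$\Phi(g')-\Phi(g)\ge\ell_k(g')-\ell_k(g)+3\gamma. \tag{6}$$

Now suppose $\lambda^k$ and $\lambda^{k'}$ belong to the same group. By (1), after exchanging $k$ and $k'$ if necessary, $P_{\lambda^k}(g')\le P_{\lambda^k}(g)+\gamma$. Since $g$ is within $\gamma$ of optimal for $(y^k,\lambda^k)$,

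$$\ell_k(g')-\ell_k(g)\ge P_{\lambda^k}(g)-P_{\lambda^k}(g')-\gamma\ge-2\gamma .$$

With (6), this gives $\Phi(g')-\Phi(g)\ge\gamma$. So within a group, the real numbers $\Phi(g^k)$ are $\gamma$-separated.

At $g^k$, the first two terms of $\Phi$ have a sum in $[0,5B^2]$, and the third is at most $4\sqrt nB^2$ in absolute value. Each group therefore accounts for at most $1+13\sqrt nB^2/\gamma$ elements of $\mathcal K$. Hence

$$|\mathcal K|\le14\sqrt n\,(B^2/\gamma)\,N(\gamma,B). \tag{7}$$

Combine (2), (4), (5) and (7), and let $q\downarrow Q(h)$. ∎

**Note.** The shift in Step 2 adapts the idea of Ta-Shma's proof [6] of the isolation lemma of Mulmuley, Vazirani and Vazirani [7], which concerns one linear objective on a subset of $\{0,1\}^n$.

The conclusion belongs to smoothed analysis. The papers [8, 9] count Pareto optima of binary problems in which all objectives but one are linear and random, and [10] counts the pieces of a lasso path under a perturbed design. Coordinatewise monotonicity gives stability in expectation of randomly perturbed nonconvex minimizers in [11]. Result 1 bounds the entire set of minimizers, for real-valued classes, with one random objective and several arbitrary ones.

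## Result 2: Arbitrary Penalties, cross-validation over $X_T=X_V$ or comparable designs

Suppose A1–A3 hold, and the training errors have densities bounded by $D/\sigma$, where $D\ge1$. Suppose that for some $\kappa\ge1$,

$$\|g-g'\|_V\le\kappa\|g-g'\|_T\qquad\text{for all }g,g'\in\mathcal G. \tag{8}$$

If $X_T=X_V$, this holds with $\kappa=1$. Let $B=\|g^*\|_T+4\sigma$. Then for $t\ge1$, with probability at least $1-2e^{-t}-2e^{-n}$,

$$\mathcal R\le C\sigma\sqrt{\frac{J\log(n\Gamma\kappa DB/\sigma)+t}{n}} .$$

### Proof

With probability at least $1-e^{-n}$ we have $\|y\|_T<B$. Apply Lemma 2 with $A=0$ and $\delta=\sigma/(n\kappa)$. By (8), outside a further event of probability $e^{-t}$, the fitted models have a $(\sigma/n)$-cover in $\|\cdot\|_V$ of size $M$, where

$$\log M\le CJ\log(n\Gamma\kappa DB/\sigma)+t .$$

Condition on $T$ and apply Lemma 3. ∎

## Result 3: Arbitrary Penalties, cross-validation over general $X_T,X_V$

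Without (8), models that nearly tie on $T$ can differ freely on $V$, and validation can fail (see the Appendix). It is enough to break these ties at random. In this result the training data are fixed and arbitrary, of any size, and $\eta\in(0,1]$. Fitted models and regret refer to the modified criterion.

**(a) Function classes.** Suppose A2 and A3 hold, and A1 holds on $V$. Fix $0<\sigma_0\le\sigma$. At the validation covariates, draw artificial responses $\xi_i$ independently and uniformly from $[0,\sigma_0]$. Fit by minimizing

$$\|y-g\|_T^2+P_\lambda(g)+\eta\|\xi-g\|_V^2 . \tag{9}$$

Let $B=(\|y\|_T+4\sigma)/\sqrt\eta$. For $t\ge1$, with probability at least $1-2e^{-t}-e^{-n}$,

$$\mathcal R\le C\sigma\sqrt{\frac{J\log(n\Gamma B/\sigma_0)+t}{n}} .$$

**(b) Parametric models with a general loss.** Let models be indexed by $w\in\mathcal W\subseteq\mathbb R^d$. Suppose A2 and A3 hold on $\mathcal W$, with $\sigma=1$. Let the training loss $A_T\ge0$ be any function with $A_T(0)\le1$. Draw $\xi$ uniformly from $[0,1]^d$ and fit by minimizing

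$$A_T(w)+P_\lambda(w)+\frac\eta d\|\xi-w\|_2^2 .$$

Suppose the validation loss $\ell(w,z)\in[0,1]$ is $K$-Lipschitz in $w$ for the sup norm, where $K\ge1$. Let $z_1,\dots,z_n$ be i.i.d. validation points, independent of $\xi$. For $t\ge1$, with probability at least $1-2e^{-t}$, every fitted $w$ satisfies

$$\Big|\frac1n\sum_{i=1}^n\ell(w,z_i)-E_z\,\ell(w,z)\Big|\le C\sqrt{\frac{J\log(4\Gamma Knd/\eta)+t}{n}} .$$

So the population risk of the selected model exceeds that of the best fitted model by at most twice this amount.

### Proof

Divide the criterion by $\eta$. It then has the form in Result 1, with $\xi$ as the response. At level $(\gamma,B)$, the family $P_\lambda/\eta$ needs $N(\eta\gamma,\sqrt\eta B)$ groups. By A3, this is at most $(\Gamma B^2/\gamma)^J$ when $\sqrt\eta B\ge\sigma$.

For (a), take $A(g)=\|y-g\|_T^2/\eta$, so that $\|\xi\|_V^2+A(0)<B^2$. Apply Lemma 2 on the validation covariates, with $D=\sigma/\sigma_0$ and $\delta=\sigma/n$. The fitted models do not depend on the validation errors, so Lemma 3 applies conditionally on $\xi$.

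For (b), regard $w$ as a function on $d$ design points. Apply Lemma 2 with $A=A_T/\eta$, $D=1$, $B=4/\sqrt\eta$ and $\delta=1/(nK)$. This gives a sup-norm $\delta$-cover of the fitted weights with

$$\log M\le CJ\log(4\Gamma Knd/\eta)+t.$$

By Hoeffding's inequality, the deviations on the cover are at most $\sqrt{(\log 2M+t)/2n}$ with probability at least $1-e^{-t}$. Passing to all fitted weights adds at most $2/n$. ∎

**Note.** Taking $\eta=n^{-100}$ changes only the constant in these bounds. A minimizer of (9) has original criterion value at most that of any $g$, plus $\eta\|\xi-g\|_V^2$. So rates derived from a basic inequality are unaffected; see Example 1. Part (b) covers globally trained neural networks with bounded weights and a bounded Lipschitz loss, and $d$ and $K$ enter only through logarithms.

## Result 4: Arbitrary Penalties, $X_T=X_V$, errors with and without atoms

Let $X_T=X_V$. Let the errors be i.i.d. from a fixed nondegenerate distribution that satisfies A1.

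**(a)** Suppose the distribution has no atoms. Then $\mathcal R\to0$ in probability along every sequence of designs, classes and penalties that satisfies A2 and A3, provided $\Gamma$ and $\|g^*\|_T$ are bounded and $J=o(n/\log n)$.

**(b)** Suppose the distribution has an atom. Take $g^*=0$, an even number $n$ of distinct design points, and $P_\lambda(g)=\lambda\|g\|_T^2$ for $\lambda\ge0$. Then there are finite classes containing $0$, and a constant $c_0>0$, such that with probability tending to one,

$$\min_\lambda\|\hat g_\lambda-g^*\|_V=0\qquad\text{and}\qquad\|\hat g_{\hat\lambda}-g^*\|_V\ge c_0 .$$

### Proof

**Case 1: No atoms.**

The distribution function is uniformly continuous, so $Q(h)\to0$ as $h\to0$. Fix $B\ge\sup_n\|g^*\|_T+4\sigma$ and $\delta\in(0,\sigma]$. Choose $h\in(0,B]$ with $6\sqrt{Q(h)B/\delta}\le\delta/\sigma$. Result 1 with $A=0$ gives

$$\log EM\le n\delta/\sigma+O(J\log n)=n\delta/\sigma+o(n).$$

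By A1 and A2, all fitted models lie in $\mathcal S(y)$ with probability tending to one. A maximal $\delta$-separated subset of $\mathcal S(y)$ is a $\delta$-cover. Markov's inequality and Lemma 3, both with $t=\sqrt n$, give $\mathcal R\le13\sqrt{\sigma\delta}+o(1)$ with probability tending to one. Since $\delta$ is arbitrary, (a) follows.

**Case 2: An atom.**

Pair up the design points. Let $d_j=\epsilon_{2j-1}-\epsilon_{2j}$ on $T$, and define $d_j'$ in the same way on $V$. Both $p=Pr(d_j=0)$ and $a=E|d_j|$ are positive.

Give the sign vectors $s\in\{\pm1\}^{n/2}$ distinct amplitudes $\beta_s\in[pa/8,pa/4]$. Let $\mathcal G$ consist of $0$ and the models

$$g_s=\beta_s\,(s_1,-s_1,\dots,s_{n/2},-s_{n/2}).$$

The zero model is fitted for large $\lambda$. Put $W=\frac1n\sum_j|d_j|$, so that $W\to a/2$ in probability. For every $s$,

$$\|y-g_s\|_T^2+\lambda\|g_s\|_T^2-\|y\|_T^2\ \ge\ (1+\lambda)\beta_s^2-2\beta_sW, \tag{10}$$

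with equality if $s_jd_j=|d_j|$ for all $j$.

Let $s_j$ be the sign of $d_j$ when $d_j\ne0$. When $d_j=0$, choose $s_j$ so that $s_jd_j'=|d_j'|$. With probability tending to one, $W>\beta_s$, and we may take $1+\lambda=W/\beta_s$. The quadratic $\beta\mapsto(1+\lambda)\beta^2-2\beta W$ then has its unique minimum at $\beta_s$. By (10), $g_s$ is the unique fitted model for this $\lambda$.

We have $\frac1n\sum_js_jd_j'\to pa/2$ in probability. Hence, with probability tending to one,

$$\|y-g_s\|_V^2-\|y\|_V^2=\beta_s\big(\beta_s-pa+o_p(1)\big)<0 .$$

So validation does not select $0$. Every other model has error at least $c_0=pa/8$. ∎

## Result 5: Multiple $\lambda$, Multiple Penalties, a lower bound

Let $X_T=X_V$ consist of distinct points, let $g^*=0$, and let the errors be standard normal. Suppose $n/J$ exceeds a universal constant. Then there are a finite class and penalties $\sum_{j=1}^J\lambda_jI_j$, satisfying A2 and with $R\le n$, such that with probability at least $0.9$,

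$$\|\hat g_{\hat\lambda}-g^*\|_V\ge\min_\lambda\|\hat g_\lambda-g^*\|_V+c\sqrt{\frac{J\log(n/J)}{n}} .$$

So the order in Result 2 cannot be improved when $J\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

### Proof

Form $J$ blocks of $b=\lfloor n/J\rfloor$ points. All models vanish on the leftover points. Put $K=\lfloor b^{1/5}\rfloor$, $m=b-K$ and $\beta=\sqrt{\log K}$. On each block separately, a model may be any vector

$$\Big(\beta e_k,\ \frac{k}{K\sqrt m}\,s\Big),\qquad k\in\{0,\dots,K\},\quad s\in\{\pm1\}^m .$$

Here $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$ and $e_0=0$. Let $I_j=k^2$, where $k$ is the index used on block $j$. Let $\Lambda=[1/n,b/n]^J$. Both fitting and selection then separate over the blocks.

Consider one block, and write $w=n\lambda_j\in[1,b]$. Let $W$ be the sum of the last $m$ absolute training errors, divided by $K\sqrt m$. The optimal $s$ is the sign vector of those errors. Up to a constant, the block's contribution to $n$ times the training criterion is then

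$$f(k)+(w+K^{-2})k^2-2Wk,$$

where $f(0)=0$ and $f(k)=\beta^2-2\beta\epsilon_k$ for $k\ge1$. As $b\to\infty$, with probability tending to one,

$$\frac{\sqrt m}{2K}\le W\le\frac{\sqrt m}{K},\qquad\max_k|f(k)|\le5\log K .$$

Suppose this holds and $b$ is large. Then $w=b$ gives $k=0$.

For $1\le l\le K$, the choice $w=W/l-K^{-2}$ lies in $[1,b]$. It turns the criterion into $f(k)+(W/l)(k-l)^2-Wl$. Since $W/l\ge\sqrt m/(2K^2)>10\log K$, the minimizer is $k=l$. So every index is fitted.

Let $\epsilon'$ be the validation errors. The validation sum of squares at $k\ge1$, minus that at $0$, is

$$\beta^2-2\beta\epsilon_k'+k^2/K^2-2(k/K)Z,$$

where $Z$ is standard normal and does not depend on $k$. With probability tending to one, $\max_{k\le K}\epsilon_k'\ge\beta$ and $1+2|Z|<\beta^2$. Validation then selects some $k\ne0$.

Call a block good if $0$ is fitted but not selected. For large $b$, this has probability at least $0.99$. By Markov's inequality, at least $0.9J$ blocks are good with probability at least $0.9$.

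On that event, the selected model has squared error at least $0.9J\beta^2/n$. The oracle has squared error at most $0.1J(\beta^2+1)/n\le0.2J\beta^2/n$. The square roots differ by at least $\frac12\beta\sqrt{J/n}$. ∎

## Lemmas

### Lemma 1

The three families listed under Assumptions satisfy A3 with the stated constants.

**Proof:** Condition (1) is symmetric in $(g,\lambda)$ and $(g',\lambda')$, so we may order the pair as we like.

*Single penalty.* If $I(g')\le I(g)$, then $P_\lambda(g')\le P_\lambda(g)$. So one group suffices.

*Multiple penalties.* Let $r=\gamma/B^2\le1$. Write $\lambda=\tau\nu$ with $\tau\ge0$ and $\max_j\nu_j=1$, taking $\nu=(1,0,\dots,0)$ if $\lambda=0$. Round each nonzero $\nu_j$ down to a power of $(1+r)^{-1}$, and group by the rounded vector $\bar\nu$. Since $\log(1+r)\ge r/2$ and $J\le2^{J-1}$, the number of groups is at most

$$J\big(3+2r^{-1}\log R\big)^{J-1}\le\big((6+4\log R)/r\big)^J .$$

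Within a group, order the pair so that $\sum_j\bar\nu_jI_j(g')\le\sum_j\bar\nu_jI_j(g)$. Then

$$P_\lambda(g')\le(1+r)\,\tau\sum_j\bar\nu_jI_j(g')\le(1+r)P_\lambda(g)\le P_\lambda(g)+\gamma .$$

*Shape parameters.* Split $[0,1]^J$ into at most $(1+K/\gamma)^J\le(\Gamma B^2/\gamma)^J$ cubes of side at most $\gamma/K$. Within a cube, order the pair so that $P_{\lambda'}(g')\le P_\lambda(g)$. Then $P_\lambda(g')\le P_{\lambda'}(g')+\gamma\le P_\lambda(g)+\gamma$. ∎

### Lemma 2

In the setting of Result 1, suppose the $y_i$ have densities bounded by $D/\sigma$, where $D\ge1$. Let $B\ge4\sigma$ and $\delta\le\sigma$. Suppose A2 holds, and the bound in A3 holds for this $B$. Take $h=\sigma\delta/(DBn^2)$.

Then with probability at least $1-e^{-t}$, the set $\mathcal S(y)$ has a $\delta$-cover, in the sup norm over the design points, whose size satisfies

$$\log M\le CJ\log(n\Gamma DB/\delta)+t .$$

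Moreover, if $\|y\|_n^2+A(0)<B^2$, then $\mathcal S(y)$ contains every minimizer of $L(\cdot,\lambda)$ for every $\lambda$.

**Proof:** We have $Q(h)B/\delta\le n^{-2}$ and $B^2/\gamma\le6(nDB/\delta)^4$. Result 1 therefore gives $\log EM\le CJ\log(n\Gamma DB/\delta)$. Apply Markov's inequality, and use a maximal $\delta$-separated set as the cover. The last claim follows by comparing a minimizer with $g=0$. ∎

### Lemma 3

Suppose A1 holds on $V$. Let $\mathcal S$ be a fixed set of models with a $\delta$-cover of size $M$ in $\|\cdot\|_V$, where $\delta\le\sigma$. Let $t\ge1$. With probability at least $1-e^{-t}-e^{-n}$, all $g,\tilde g\in\mathcal S$ with $\|y-g\|_V^2<\|y-\tilde g\|_V^2+\sigma^2/n$ satisfy

$$\|g-g^*\|_V\le\|\tilde g-g^*\|_V+8\sigma\sqrt{\frac{\log M+t}{n}}+5\sqrt{\sigma\delta}.$$

**Proof:** This is the usual finite-class argument. Let $a=\sigma\sqrt{2(2\log M+t)/n}$. With the stated probability, $\|\epsilon\|_V\le3\sigma$, and $(\epsilon,f-\tilde f)_V\le a\|f-\tilde f\|_V$ for all $f,\tilde f$ in the cover.

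Write $r=\|g-g^*\|_V$ and $\tilde r=\|\tilde g-g^*\|_V$. The basic inequality gives

$$r^2\le\tilde r^2+2(\epsilon,g-\tilde g)_V+\frac{\sigma^2}n\le\tilde r^2+2a(r+\tilde r)+4a\delta+12\sigma\delta+\frac{\sigma^2}n .$$

So $(r-a)^2\le(\tilde r+a)^2+4a\delta+12\sigma\delta+\sigma^2/n$. Take square roots and use $2\sqrt{a\delta}\le a+\delta$ and $\sigma/\sqrt n\le a$. We get $r\le\tilde r+4a+5\sqrt{\sigma\delta}$. ∎

**Note.** When $\mathcal S$ is the random set of Result 1 and $M$ is replaced by a fixed upper bound, the event that this conclusion fails is open in the two response vectors. This justifies the conditioning used above.

## Example 1: Classes with polynomial entropy

We return to the setting of the original notes. Let $P_\lambda=\lambda^2I^v$ for all $\lambda\ge0$, and assume A1, A2 and that the minimizers exist. Let $g^*\in\mathcal G$ be fixed and bounded, with $I(g^*)>0$. Suppose the class

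$$\mathcal G'=\Big\{\frac{g-g^*}{I(g)+I(g^*)}:g\in\mathcal G\Big\}$$

is uniformly bounded by $K$ and has entropy at most $\tilde A\delta^{-\alpha}$ in every empirical norm. Suppose $0<\alpha<2$ and $v>2\alpha/(2+\alpha)$. Then

$$\|\hat g_{\hat\lambda}-g^*\|_V=O_p\big(n^{-1/(2+\alpha)}\big)$$

in each of the following cases:

1. $X_T=X_V$ and the training errors have uniformly bounded densities.
2. The covariates are i.i.d. and we fit by (9), with $\eta=1/n$ and $\sigma_0$ fixed.

No bound on $I^v(\hat g_\lambda)$ along the path is needed.

**Proof:** By Results 2 and 3, $\mathcal R=O_p(\sqrt{\log n/n})$. So it suffices to treat the fit $\tilde g$ at $\tilde\lambda=n^{-1/(2+\alpha)}$.

Under these conditions, Lemma 8.4 of van de Geer [12] states that

$$\sup_{f\in\mathcal G'}\frac{|(\epsilon,f)_T|}{\|f\|_T^{1-\alpha/2}}=O_p(n^{-1/2}).$$

Put $r=\|\tilde g-g^*\|_T/\tilde\lambda$ and $S=I(\tilde g)+I(g^*)$. Compare the criterion at $\tilde g$ and at $g^*$, and then use Young's inequality:

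$$r^2+I^v(\tilde g)\le O_p(1)\,r^{1-\alpha/2}S^{\alpha/2}+O(1)\le\tfrac12r^2+O_p(1)\,S^{2\alpha/(2+\alpha)}+O(1).$$

Hence $r$ and $S$ are $O_p(1)$. This settles the first case.

In the second case, pair the $i$th training and validation covariates and condition on the unordered pairs, as in Lemma 2 of the notes. For a function $|f|\le K$, Hoeffding's inequality for the random swaps gives

$$Pr\big(\big|\|f\|_T-\|f\|_V\big|>\delta\big)\le2e^{-n\delta^2/2K^2}.$$

Take a union bound over a $\delta$-cover of $\mathcal G'$ in the pooled norm, with $\delta$ a large multiple of $\tilde\lambda$. This gives $\sup_{\mathcal G'}\big|\|f\|_T-\|f\|_V\big|=O_p(\tilde\lambda)$, and so $\|\tilde g-g^*\|_V=O_p(\tilde\lambda)$. ∎

## Example 2: A single Gaussian sample

Replicates at the same covariates can be manufactured when the errors are $N(0,\sigma^2)$ with $\sigma$ known [13]. Draw $\zeta\sim N(0,\sigma^2I_n)$ and fix $\tau\in(0,1]$. Train on $y+\tau\zeta$ and validate on $y-\zeta/\tau$. These two vectors are independent.

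Under A2 and A3, with $\Gamma$, $1/\tau$ and $\|g^*\|_n/\sigma$ polynomial in $n$, Result 2 gives

$$\mathcal R=O_p\big(\sigma\tau^{-1}\sqrt{J\log n/n}\big).$$

The oracle here is trained at noise variance $(1+\tau^2)\sigma^2$. This covers estimators that are discontinuous in $y$, such as best subset selection, rank-penalized fits and optimal trees. The usual form of Stein's unbiased risk estimate does not apply to these.

## Appendix

Two restrictions used above cannot be dropped. In both constructions the errors are standard normal.

**With two penalties, the ratio of the weights must be bounded.** Let $X_T=X_V$ consist of distinct points, and let $g^*\equiv10$. List $g^*$ and the models $g^*+s/2$, $s\in\{\pm1\}^n$, as $g_1,g_2,\dots$, and add an unpenalized zero model. Put $I_1(g_k)=20^k$ and $I_2(g_k)=20^{-k}$.

Suppose $\|\epsilon\|_T\le3$, and take $\lambda=(20^{-l},20^l)$. The criterion is below $15$ at $g_l$ and at least $20$ at every other model. So every $g_l$ is fitted, including $g^*$.

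Let $s$ be the sign vector of the validation errors. The validation loss of $g^*+s/2$, minus that of $g^*$, tends to $1/4-\sqrt{2/\pi}<0$. So with probability tending to one, the selected model has error at least $1/2$.

**For general covariates, ties must be broken.** Let the covariates be i.i.d. uniform on $[0,1]$, and let $g^*=0$. Let $\mathcal G$ consist of $0$ and the functions $\beta_ss$, where $s$ is any $\pm1$-valued step function on $n^3$ equal bins. Take the amplitudes $\beta_s\in[1/4,1/2]$ distinct, and let $P_\lambda(g)=\lambda\|g\|_\infty^2$.

With probability tending to one, the $2n$ covariates fall in different bins. Then some $s$ matches the signs of all training and validation errors. The argument at (10), with $W$ the mean absolute training error, shows that $\beta_ss$ is fitted. It beats $0$ on $V$, because $\beta_s<2\sqrt{2/\pi}$. So with probability tending to one, the selected model has error at least $1/4$, while the oracle error is $0$.
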